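\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sinr}{\mathsf{SINR}}
\newcommand{\disc}{\mathcal{D}}

\begin{document}

\title{On Load Coupling and Interference Cancellation for Serving Every User of a Large Poisson Cellular Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least transmission energy with which a large cellular downlink can deliver a common rate to every user. Base stations and users are independent Poisson processes in a square containing $n$ base stations on average. The gain at distance $d$ is $(1+d)^{-\alpha}$ with $\alpha>2$, and there is no power limit per base station. With nearest-station association, the load coupling equations, for which full load is known to be optimal, can be solved only up to a demand of order $1/\log n$. We then allow arbitrary scheduling, power control and association of independent Gaussian codewords, where a receiver decodes at most $m$ codewords at a time and treats the rest as noise. At bounded average energy per cell, the largest common demand is, with high probability, of order $\min\{1,m/\log\log n\}$. Thus, for any fixed $m$, every fixed demand costs energy exponential in $n$. With successive cancellation of $O(\log\log n)$ codewords, a sufficiently small fixed demand costs energy linear in $n$. The scheme needs no relays, no joint transmission and no phase knowledge at the transmitters. It also gives every user of the infinite Poisson network the same positive rate at finite mean energy. The constants are not optimized.
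\end{abstract}

\section{Introduction}

Energy minimization in cellular networks is usually posed with hard demands: each user must receive a given rate, and the sum transmission energy is to be minimized. In the load coupling model \cite{SiominaYuan}, each cell sees the interference of the other cells averaged over all resources. Ho, Yuan, Lei and Sun \cite{HoYuanLeiSun} solved the problem in this model for any given network. Whenever the demands can be met, full load is optimal and a fixed-point iteration finds the powers. Feasibility of such systems has since been characterized by spectral conditions \cite{Cavalcante}.

These results do not say which demands remain affordable as the network grows. In this paper, we study that question for the Poisson model of cellular networks \cite{AndrewsBaccelliGanti}. The difficulty comes from rare regions. A network with $n$ cells contains holes of area $\Theta(\log n)$ without any base station, and the users in a hole have to share a few long links.

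Previous works mostly leave such users out or let the common rate vanish. Load coupling on Poisson networks is studied in \cite{BJK}, where cells are allowed to saturate. In \cite{BBT}, power control in an infinite Poisson CDMA network is found to require admission control. For networks with randomly placed access points, Kozat and Tassiulas \cite{Kozat} obtained a throughput of order $1/\log n$ under a common power level. Agarwal and Kumar \cite{AgarwalKumar} used power control to give a constant throughput to any fixed fraction, less than one, of the nodes. Guarantees for all links are derived in \cite{FengBaccelli,FengBaccelliRosenberg} under spatial regulation conditions that Poisson processes do not satisfy. Logarithmic losses can be removed by multihop relaying in ad hoc networks \cite{Franceschetti}, and interference can be aligned if the channel phases vary and all transmitters know them \cite{Nazer}. Neither tool is available here. The benefit of decoding interference in random networks has been analyzed for a typical receiver \cite{BaccelliElGamalTse,ZhangHaenggi}, whereas hard demands concern the worst one.

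Three questions arise. First, how large a demand can a load-coupled network carry? Second, how much is gained if the cells coordinate their use of resources? Third, can any scheme give every user a rate that does not vanish with $n$, at bounded energy per cell?

We answer the three questions up to constant factors, for distance-based gains with path-loss exponent $\alpha>2$ and without a power limit per base station. With nearest-station association, load coupling carries a demand of order $1/\log n$ and no more (Section~\ref{sec:lc}, Theorem~\ref{thm:lc}). If a receiver may decode $m$ codewords successively, a demand of order $\min\{1,m/\log\log n\}$ can be delivered with energy within a constant factor of the interference-free minimum (Section~\ref{sec:ach}, Theorem~\ref{thm:ach}). In particular, a sufficiently small constant demand can be delivered to every user, and this remains true on the whole plane (Corollary~\ref{cor:plane}). Conversely, every schedule of independent Gaussian codewords in which a receiver decodes at most $m$ codewords needs energy at least $\exp(n^{1-o(1)})$ once the demand exceeds a constant multiple of $m/\log\log n$ (Section~\ref{sec:conv}, Theorem~\ref{thm:conv}). The case $m=1$ covers all combinations of frequency reuse, scheduling, power control and association that treat interference as noise.

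The construction serves all spatial scales on the same resources. Each link is surrounded by a circle. Links of smaller scale inside the circle cancel its signal, those outside raise their power above it, and only those in a thin random ring stay silent. Two ingredients have precedents. Sorting rare defects into increasingly sparse classes is standard in multiscale analysis, e.g., \cite{Gacs}, and our sorting recursion is of the type studied in \cite{DerridaRetaux}. Doubly exponential length scales also occur in SINR scheduling \cite{Halldorsson}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:prob} states the problem. Sections~\ref{sec:lc}--\ref{sec:conv} prove the three theorems, and Section~\ref{sec:con} concludes. Two elementary estimates are given in the Appendix.

{\it Notations}: Logarithms are natural, $s^+=\max\{s,0\}$, and $B(z,R)$ is the disc of radius $R$ centered at $z$. Positive constants $c,C$ depend only on the model parameters $\alpha,\lambda,\sigma^2$, while $C_\alpha$ depends only on $\alpha$. Their values may change from line to line. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. The demand $r$ and the integer $m\geq1$ may be any deterministic functions of $n$.

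\section{System Model}\label{sec:model}

\subsection{Preliminaries}

The service area is a square of area $n$. Base stations and users form independent Poisson processes in it, with intensities $1$ and $\lambda>0$. We write the side of the square as $u$ times a power of two, where $1\leq u<2$. The power gain between points $b$ and $y$ is
\begin{equation}
g(b,y)=(1+|b-y|)^{-\alpha},\qquad \alpha>2,
\end{equation}
and the noise power is $\sigma^2>0$. Channel phases are arbitrary and known to the receivers. The scheduler knows all positions. Every user demands $r$ nats per resource unit.

\subsection{Load Coupling}

Let $\mathcal J_i$ be the set of users associated with base station $i$, and let $g_{ij}$ be the gain from $i$ to user $j$. Stations without users are silent. Station $i$ uses a fraction $x_i\leq1$ of the resources, called its load, at power $p_i$. Following \cite{SiominaYuan,HoYuanLeiSun}, the demands are met if
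\begin{align}
x_i&\geq\sum_{j\in\mathcal J_i}\frac{r}{\log(1+\sinr_{ij})}\quad\text{for all } i,\label{eqn:lc}\\
\sinr_{ij}&=\frac{p_ig_{ij}}{\sigma^2+\sum_{k\neq i}x_kp_kg_{kj}}.\nonumber
\end{align}
Equality in \eqref{eqn:lc} can be restored by serving more than the demand. The sum energy is $\sum_ix_ip_i$.

\subsection{Schedules and Decoding Depth}

A {\em pattern} is a finite set of streams. Stream $a$ is sent from a base station at $b_a$ to a user at $y_a$, with power $p_a>0$ and rate $\rho_a$. A station may superpose several streams, and it may serve any user. Each user has an ordered decoding list that includes all streams intended for it. For every stream $a$ on the list of a user at $y$, we require
\begin{equation}\label{eqn:sic}
\rho_a\leq\log\left(1+\frac{p_ag(b_a,y)}{\sigma^2+\sum_{h\notin\mathcal H}p_hg(b_h,y)}\right),
\end{equation}
where $\mathcal H$ consists of $a$ and the streams before it on that list. These rates are achieved by independent Gaussian codebooks and successive cancellation \cite{ElGamalKim}.

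A {\em schedule} is a probability distribution on finitely many patterns. The probability of a pattern is its share of the resources. The rate of a user is the mean total rate of the streams intended for it, and the sum energy is the mean of $\sum_ap_a$. A schedule has {\em depth} $m$ if no list has more than $m$ entries. At depth one, all interference is treated as noise.

\section{Energy Minimization Problem}\label{sec:prob}

Let $E_{\rm LC}(r)$ be the infimum of the sum energy subject to \eqref{eqn:lc}, with every user associated with its nearest station. This is the problem of \cite{HoYuanLeiSun}, and its value is $\infty$ when it is infeasible. Let $E_m(r)$ be the infimum of the sum energy over all schedules of depth $m$ that give every user a rate of at least $r$.

\begin{lemma}\label{lem:basic}
A solution of \eqref{eqn:lc}, for any association, yields a schedule of depth one that meets the demands with the same energy. Moreover, if there are $J$ users, then
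\begin{equation}\label{eqn:trivial}
J\sigma^2(e^r-1)\leq E_m(r)\leq E_1(r)\leq E_{\rm LC}(r).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let every active station $i$ always send one stream of power $x_ip_i$. By \eqref{eqn:lc}, it can address each $j\in\mathcal J_i$ with probability at least $r/(x_i\log(1+\sinr_{ij}))$. The stream then carries $\log(1+x_i\sinr_{ij})\geq x_i\log(1+\sinr_{ij})$, so the demands are met.

For the first inequality in \eqref{eqn:trivial}, drop the streams of all other users from \eqref{eqn:sic} and sum over the streams of one user. The sum telescopes, and is at most $\log(1+P/\sigma^2)$, where $P$ is the total power of these streams. By Jensen's inequality, the mean of $P$ is at least $\sigma^2(e^r-1)$.
\end{IEEEproof}

Since $J\geq\lambda n/2$ w.h.p., an energy of order $rn$ is needed even without interference. We determine the demands for which it is also enough.

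\section{Limit of Load Coupling}\label{sec:lc}

\begin{theorem}\label{thm:lc}
There are constants $c,C$ such that, w.h.p., $E_{\rm LC}(r)\leq Crn$ if $r\leq c/\log n$, and $E_{\rm LC}(r)=\infty$ if $r\geq C/\log n$.
\end{theorem}
\begin{IEEEproof}
Tile the service area with equal squares of area between $2\log n$ and $8\log n$. By Poisson tail bounds, w.h.p. every tile contains a station and at most $C\log n$ users. Hence $|\mathcal J_i|\leq C\log n$ for all $i$.

Put $\Lambda_{ik}=\sum_{j\in\mathcal J_i}g_{kj}/g_{ij}$ and $v_i=\sigma^2\sum_{j\in\mathcal J_i}1/g_{ij}$. Each ratio $g_{kj}/g_{ij}$ is at most one, and it is at most $Cd^{-\alpha}$ if user $j$ is $d\geq2$ tiles away from station $k$. Thus all column sums of $\bm\Lambda$ are at most $C\log n$. For $r\leq c/\log n$, the system $\bm p=2r(\bm v+\bm\Lambda\bm p)$ therefore has a non-negative solution with $\sum_ip_i\leq4r\sum_iv_i$. Lemma~\ref{lem:class} below, whose proof does not use this theorem, gives $\sum_iv_i\leq Cn$ w.h.p. Use these powers at full load. Since $1/\log(1+s)\leq1+1/s$, the right side of \eqref{eqn:lc} is at most $r|\mathcal J_i|+1/2\leq1$.

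For the second claim, Lemma~\ref{lem:rare} in the Appendix shows that w.h.p. there are two stations $i,k$ at distance at most $6$, each with at least $c\log n$ users. Their gains to any point differ by a factor of at most $7^\alpha$. Suppose that \eqref{eqn:lc} holds, and label them so that $x_ip_i\leq x_kp_k$. Then $\sinr_{ij}\leq7^\alpha/x_i$, so $r|\mathcal J_i|\leq x_i\log(1+7^\alpha/x_i)\leq7^\alpha$.
\end{IEEEproof}

\section{Serving Every User by Cancellation}\label{sec:ach}

A hole with $A$ users can be served at a constant rate per user if its link has spectral efficiency of order $A$. This takes power exponential in $A$, which is affordable because such holes are exponentially rare. The obstacle is that holes of all sizes must share the resources. We first sort the users into classes, and then let all classes transmit together.

Fix
\[
w=2+\frac{5}{\alpha-2},\qquad \gamma=3+\alpha(w+1),
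\]
and an integer $\beta\geq\max\{\gamma+2,(\gamma+1)/(\alpha-2)\}$. Let $t_1$ be a power of two that is sufficiently large in terms of $\alpha$ and $\lambda$. Define
\[
t_{k+1}=t_k^\beta,\quad W_k=t_k^w,\quad \Pi_k=t_k^\gamma=t_k^3(t_kW_k)^\alpha .
\]
These choices give
\begin{equation}\label{eqn:par}
W_k^{2-\alpha}\leq t_k^{-5},\quad
\Pi_kt_{k+1}^{2-\alpha}\leq t_k^{-1},\quad
\prod_{l<k}t_l\Pi_l\leq t_k .
\end{equation}
In particular, $\sum_{l<k}\Pi_l\leq t_k$. Also, $40t_kW_k\leq t_{k+1}\leq W_{k+1}$ and $(1+3t_k)^\alpha\leq t_{k+1}$.

\subsection{Classification of Users}

A {\em link} is a user together with its nearest station.

\begin{lemma}\label{lem:class}
There is a constant $M\geq1$ for which the following holds w.h.p. The links can be partitioned into classes $k=1,\dots,K$, with $K\leq C\log\log n$, such that:
\begin{enumerate}
\item Every link of class $k$ has length at most $3t_k$.
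\item Class $k$ can be colored with $9M_k$ colors, where $M_k=\lceil M\log t_k\rceil$, so that the stations of two links of the same color are at least $t_{k+1}$ apart.
\item The class sizes $n_k$ satisfy $\sum_kt_{k+1}n_k\leq Cn$.
\end{enumerate}
In particular, the inverse gains of all links sum to at most $Cn$.
\end{lemma}
\begin{IEEEproof}
Let $K$ be the last index with $ut_K\leq\sqrt n$. For $k\leq K$, divide the service area into {\em $k$-squares} of side $ut_k$. The service area itself is the only $(K+1)$-square.

We perform rounds $k=1,\dots,K$. In round $k$, an unclassified user is eligible if its $k$-square contains a station. In each $(k+1)$-square, we assign class $k$ to the first $M_k$ eligible users in lexicographic order, or to all of them if there are fewer. Property 1 is immediate. For property 2, color a link by its rank in its $(k+1)$-square and by the coordinates of that square modulo $3$. Two stations of the same color are then at least $2t_{k+1}-6t_k\geq t_{k+1}$ apart.

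For a $k$-square $Q$, let $U(Q)$ be the number of its users that are unclassified before round $k$. It depends only on the points in $Q$, so these variables are i.i.d. for fixed $k$. Define $\theta$ by $\lambda(e^\theta-1)=1/2$. We claim that
\begin{equation}\label{eqn:mgf}
\E e^{\theta U(Q)}\leq1+t_{k+1}^{-5},\qquad 2\leq k\leq K+1.
\end{equation}

Let $Q^+$ be a $(k+1)$-square. Let $S$ be the sum of $U(Q)$ over its $k$-squares, and let $V$ be the part of this sum that comes from squares without a station. Then $U(Q^+)=V+(S-V-M_k)^+$, so
\begin{equation}\label{eqn:rec}
\E e^{\theta U(Q^+)}\leq\E e^{\theta V}+e^{-\theta M_k}\,\E e^{\theta S}.
\end{equation}
A square of area $|Q|$ has no station with probability $e^{-|Q|}$. Independently, its number of users has exponential moment $e^{|Q|/2}$ at $\theta$. There are at most $t_{k+1}^2$ squares in the sums. For large $t_1$, it follows that
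\[
\E e^{\theta V}\leq\bigl(1+e^{-t_k^2/2}\bigr)^{t_{k+1}^2}\leq1+\tfrac12t_{k+2}^{-5}.
\]
For $k=1$, we have $\E e^{\theta S}\leq\exp(2t_2^2)$. For $k\geq2$, the induction hypothesis gives $\E e^{\theta S}\leq e$. Since $t_{k+2}=t_k^{\beta^2}$, a large constant $M$ makes the last term of \eqref{eqn:rec} at most $\frac12t_{k+2}^{-5}$ for all $k$. This proves \eqref{eqn:mgf}.

By \eqref{eqn:mgf},
\begin{equation}\label{eqn:mom}
\E U(Q)\leq t_{k+1}^{-5}/\theta,\qquad \E U(Q)^2\leq2t_{k+1}^{-5}/\theta^2 .
\end{equation}
Taking $k=K+1$ shows that w.h.p. no user is left unclassified. For $2\leq k\leq K$, we have $n_k\leq\sum_QU(Q)$, a sum of at most $n$ independent terms. By Chebyshev's inequality, $n_k>nt_{k+1}^{-2}$ has probability at most $C/(nt_{k+1})$. These probabilities sum to $O(1/n)$, and $n_1\leq2\lambda n$ w.h.p. Property 3 follows. The last statement follows from $(1+3t_k)^\alpha\leq t_{k+1}$.
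\end{IEEEproof}

\subsection{Simultaneous Transmission at All Scales}

Write $k(a)$ for the class of link $a$. Given radii $D_k\in[2t_kW_k,4t_kW_k]$, let $\disc_a=B(b_a,D_{k(a)})$. This disc contains the user $y_a$. We call a finite set of links {\em guarded} if any two of its links of the same class $k$ have stations at least $t_{k+1}$ apart, and
\begin{equation}\label{eqn:guard}
\bigl||b_a-b_h|-D_{k(h)}\bigr|\geq W_{k(h)}\quad\text{whenever }k(a)<k(h).
\end{equation}
Since $10D_k\leq t_{k+1}\leq W_{k+1}$, the discs of a guarded set are nested or disjoint, and discs of the same class are disjoint.

Lemma~\ref{lem:pattern} is the key step. It shows that every link of a guarded set can have a spectral efficiency matching its own scale, however many scales are present.

\begin{lemma}\label{lem:pattern}
For every guarded set, there is a pattern with one stream per link in which $\rho_a=\log t_{k(a)}$, each decoding list has at most one stream of each class, and
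\begin{equation}\label{eqn:energy}
\sum_ap_a\leq2\sigma^2\sum_a\Pi_{k(a)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $h\to a$ if $k(h)>k(a)$ and $b_a\notin\disc_h$. Starting from the highest class, define
\begin{equation}\label{eqn:power}
p_a=\Pi_{k(a)}A_a,\qquad A_a=\sigma^2+\sum_{h\to a}p_hg(b_h,b_a).
\end{equation}
The user of a link decodes all links whose discs contain the disc of its own link, in decreasing order of class. Other users have empty lists.

{\em Energy}: Let $h$ have class $l$. By Lemma~\ref{lem:sum} in the Appendix, applied to each lower class, and by \eqref{eqn:par},
\begin{equation}\label{eqn:col}
\sum_{a:\,h\to a}\Pi_{k(a)}g(b_h,b_a)\leq C_\alpha t_lD_l^{2-\alpha}\leq\tfrac12 .
\end{equation}
Summing \eqref{eqn:power} over $a$ gives \eqref{eqn:energy}.

{\em Decoding}: Fix a link $a$ of class $\kappa$ and a point $z\in\disc_a$. Let $\mathcal H=\{h:\disc_h\supseteq\disc_a\}$ and
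\[
T_k=\sigma^2+\sum_{h\notin\mathcal H,\ k(h)\geq k}p_hg(b_h,z).
\]
Any user that decodes $a$ lies in $\disc_a$ and has already decoded $\mathcal H\setminus\{a\}$. Thus \eqref{eqn:sic} follows if we show that $p_ag(b_a,z)\geq t_\kappa T_1$.

The links counted in $T_{\kappa+1}$ are those with $h\to a$. They satisfy $|b_h-b_a|\geq2D_\kappa$, so $g(b_h,z)\leq2^\alpha g(b_h,b_a)$. Next, let $h\in\mathcal H$ and $h'\to h$. Then $h'\to a$ and $|b_{h'}-b_a|\leq2|b_{h'}-b_h|$. These two observations give
\begin{equation}\label{eqn:amb}
T_{\kappa+1}\leq2^\alpha A_a,\qquad A_h\leq2^\alpha A_a\quad(h\in\mathcal H).
\end{equation}

For $k\leq\kappa$, let $f$ range over the links of class $k$ other than $a$. Substituting \eqref{eqn:power},
\begin{align}
T_k-T_{k+1}={}&\Pi_k\sigma^2\sum_fg(b_f,z)\nonumber\\
&+\Pi_k\sum_hp_h\sum_{f:\,h\to f}g(b_h,b_f)g(b_f,z).\label{eqn:expand}
\end{align}

Consider first a term with $h\in\mathcal H$ of class $l>k$. The point $z$ lies in $\disc_h$, while by \eqref{eqn:guard} each $b_f$ is at least $W_l$ away from this disc. By Lemma~\ref{lem:sum}, \eqref{eqn:par} and \eqref{eqn:amb}, the term is at most
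\[
C_\alpha\Pi_k\Pi_lA_hD_l^{-\alpha}W_l^{2-\alpha}
\leq C_\alpha\,t_l\,t_l^3\,t_l^{-5}A_a=C_\alpha A_a/t_l .
\]
There is at most one such $h$ per class. For large $t_1$, these terms add up to at most $A_a$.

By Lemma~\ref{lem:sum} with $d=0$, all other terms of \eqref{eqn:expand} add up to at most $C_\alpha\Pi_kT_{k+1}$. When $k=\kappa$, each $b_f$ is at least $t_{\kappa+1}/2$ away from both $z$ and $b_h$. The bound then improves to
\[
C_\alpha\Pi_\kappa t_{\kappa+1}^{2-\alpha}T_{\kappa+1}\leq C_\alpha A_a/t_\kappa .
\]
Hence $T_\kappa\leq C_\alpha A_a$. For $k<\kappa$, we get
\[
T_k+A_a\leq(2+C_\alpha\Pi_k)(T_{k+1}+A_a)\leq t_k\Pi_k(T_{k+1}+A_a).
\]
The product bound in \eqref{eqn:par} now gives $T_1\leq C_\alpha t_\kappa A_a$. On the other hand,
\[
p_ag(b_a,z)\geq\Pi_\kappa A_a(5t_\kappa W_\kappa)^{-\alpha}=5^{-\alpha}t_\kappa^3A_a,
\]
which exceeds $t_\kappa T_1$ for large $t_1$.
\end{IEEEproof}

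\subsection{Main Result: Achievable Demand}

\begin{theorem}\label{thm:ach}
There are constants $c,C$ such that, w.h.p.,
\[
E_m(r)\leq Crn\quad\text{if}\quad r\leq c\min\Bigl\{1,\frac{m}{\log\log n}\Bigr\}.
\]
The bound is attained with every user served by its nearest station.
\end{theorem}
\begin{IEEEproof}
Take the partition of Lemma~\ref{lem:class}, and split the classes into $G=\lceil K/m\rceil$ groups of at most $m$ classes. Draw a pattern as follows, with all choices uniform and independent.
\begin{enumerate}
\item Choose a group.
\item For each class $k$ in the group, choose a color and a radius $D_k\in\{2iW_k:i=t_k+1,\dots,2t_k\}$.
\item Select the links of the chosen colors. Drop every selected link $a$ that violates \eqref{eqn:guard} for some selected $h$.
\item Apply Lemma~\ref{lem:pattern} to the remaining guarded set.
\end{enumerate}
This defines a schedule of depth $m$.

Condition on the group and the colors, and fix a selected link $a$ and a higher class $l$ in the group. At most one selected link of class $l$ has its station within $5t_lW_l$ of $b_a$. For that link, at most one of the $t_l$ radii violates \eqref{eqn:guard}. Thus $a$ is dropped with probability at most $\sum_l1/t_l\leq1/2$. A user of class $k$ therefore receives a rate of at least
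\[
\frac{\log t_k}{18GM_k}\geq\frac1{36MG}\triangleq r^\star .
\]
By \eqref{eqn:energy} and property 3 of Lemma~\ref{lem:class}, the sum energy is at most
\[
\frac{2\sigma^2}{G}\sum_k\Pi_kn_k\leq Cr^\star n .
\]
For $r\leq r^\star$, use this schedule on a fraction $r/r^\star$ of the resources and leave the rest idle. Finally, $1/G\geq\frac12\min\{1,m/K\}$ and $K\leq C\log\log n$.
\end{IEEEproof}

\begin{remark}
The bound concerns the average energy per cell. A few stations use powers that grow with $n$. Some growth is unavoidable with nearest-station association, since by Lemma~\ref{lem:rare} some links have length of order $\sqrt{\log n}$.
\end{remark}

The construction extends to the whole plane. There, we allow a schedule to be any probability distribution on patterns with countably many streams and finite decoding lists.

\begin{corollary}\label{cor:plane}
Let the two Poisson processes occupy the whole plane. Almost surely, \eqref{eqn:lc} with nearest-station association has no solution for any $r>0$. In contrast, there is a constant $r_0>0$ such that, almost surely, some schedule gives every user a rate of at least $r_0$. Its expected transmit energy in any unit square is at most $C$.
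\end{corollary}
\begin{IEEEproof}
Almost surely, the station pairs of Lemma~\ref{lem:rare} occur for arbitrarily large $R$. The first claim follows as in Theorem~\ref{thm:lc}.

For the second claim, run all rounds $k\geq1$ of Lemma~\ref{lem:class} on nested grids with $u=1$. By \eqref{eqn:mom}, every user is classified almost surely, and a $(k+1)$-square contains on average at most $t_{k+1}^{-3}/\theta$ users of class $k\geq2$. Select and drop links as in Theorem~\ref{thm:ach}, with all classes in one group. By the Borel--Cantelli lemma, every point lies in finitely many discs, so all lists are finite. Apply \eqref{eqn:power} to an increasing sequence of finite sets that exhausts the remaining links. The powers increase along the sequence, and it remains to bound their limits.

Let $\tilde g$ be the gain function with exponent $(\alpha+2)/2>2$, and fix a point $z$. If $h\to a$ and $k(h)=l$, then $g(b_h,b_a)\leq t_l^{-5/2}\tilde g(b_h,b_a)$. Lemma~\ref{lem:sum} for $\tilde g$ gives a weighted form of \eqref{eqn:col}:
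\[
\sum_{a:\,h\to a}\Pi_{k(a)}g(b_h,b_a)\tilde g(b_a,z)\leq C_\alpha t_l^{-3/2}\tilde g(b_h,z).
\]
For large $t_1$, it follows that
\[
\sum_ap_a\tilde g(b_a,z)\leq2\sigma^2\sum_a\Pi_{k(a)}\tilde g(b_a,z).
\]
A term of class $k$ in the last sum is at most $t_{k+1}^2\tilde g(y_a,z)$. By \eqref{eqn:mom}, the expectation of this sum is bounded uniformly in $z$. Hence the limiting powers are finite and obey the energy bound. The inequalities \eqref{eqn:sic} pass to the limit by monotone convergence, and we may take $r_0=1/(36M)$.
\end{IEEEproof}

\section{Necessity of Deep Cancellation}\label{sec:conv}

We now show that the depth in Theorem~\ref{thm:ach} cannot be reduced. A stream that serves a hole efficiently is strong over a much larger region, most of which gets nothing from it. That region contains smaller holes, which need strong streams of their own. Such streams accumulate over the scales, whereas a receiver can remove only $m$ of them.

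Throughout this section, we fix a schedule of depth $m$ that meets the demand $r$. Means are taken over its patterns.

\subsection{Signal Levels}

For a pattern and a point $z$, let $\nu(z)$ be $\sigma^2$ plus the total power received at $z$ from all streams except the $m$ strongest there. The {\em level} of stream $a$ at $z$ is
\[
s_a(z)=\log\frac{p_ag(b_a,z)}{\nu(z)} .
\]
The denominator in \eqref{eqn:sic} omits at most $m$ streams, so
\begin{equation}\label{eqn:ratelevel}
\rho_a\leq\log\bigl(1+e^{s_a(y_a)}\bigr).
\end{equation}
Over all streams other than the $m$ strongest at $z$, we have $\sum_ae^{s_a(z)}<1$. In particular, at most $m$ streams have a positive level at any point. Moving from $z$ to $z'$ changes every gain, and hence also $\nu$, by a factor of at most $(1+|z-z'|)^\alpha$. Thus
\begin{equation}\label{eqn:lip}
|s_a(z)-s_a(z')|\leq2\alpha\log(1+|z-z'|).
\end{equation}

Put $\ell_k=2^{2^k}$ and $\tau_k=8\alpha2^k$. Let $K^*$ be the first index with $u\ell_{K^*}\geq\sqrt n$. For $k<K^*$, divide the service area into {\em $k$-boxes} of side $u\ell_k$. The service area is the only $K^*$-box. The {\em children} of a $k$-box are the $(k-1)$-boxes in it; for $k<K^*$ there are $\ell_k$ of them. By \eqref{eqn:lip}, a level varies by at most $\tau_k/4$ over a $k$-box when $k\geq3$.

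A stream is {\em loud} in a $k$-box $Q$ if its level exceeds $\tau_k$ somewhere in $Q$. Let $N(Q)$ be the mean number of streams that are loud in $Q$. Let $Y(Q)$ be the mean total rate that these streams deliver to their intended users in $Q$.

\begin{lemma}\label{lem:loud}
Let $Q$ be a $k$-box and let $P\subseteq Q$ be an $l$-box, where $k\geq l\geq4$. Then $N(Q)\leq m$, and a stream that is loud in $Q$ is loud in every box inside $Q$. Moreover,
\begin{equation}\label{eqn:split}
\sum_{P'\text{ child of }P}Y(P')\leq Y(Q)+m(\tau_k+1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
A stream that is loud in $Q$ has level above $3\tau_k/4>\tau_{k-1}$ throughout $Q$. This proves the first two claims. A stream that is loud in some child of $P$ has level above $\tau_{l-1}-\tau_l/4>0$ throughout $P$, so a pattern has at most $m$ such streams. Those that are loud in $Q$ contribute at most $Y(Q)$ to the left side of \eqref{eqn:split}. By \eqref{eqn:ratelevel}, each of the others contributes at most $\tau_k+1$.
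\end{IEEEproof}

\subsection{Accumulation over Scales}

Call a box {\em starved} if $Y(Q)\leq m$. Call a $3H$-box {\em rich} if each of its $k$-boxes with $2H<k\leq3H$ contains a hole as in Lemma~\ref{lem:rare}, with $L=\ell_k$. Such a hole has at least $c_12^k$ users in its inner disc, where $c_1=\lambda\log2/(8\pi)$. Richness depends only on the points in the box.

\begin{lemma}\label{lem:scales}
There are constants $H_0,C_0$ such that, if $H\geq H_0$, $3H<K^*$, and some $3H$-box is both rich and starved, then $rH\leq C_0m$.
\end{lemma}
\begin{IEEEproof}
We consider only boxes inside the given one. Choose $H_0\geq5$ so that $\ell_H\geq\tau_{3H}+2$ for all $H\geq H_0$. By \eqref{eqn:split}, whenever $H\leq l\leq k\leq3H$, every $l$-box inside a starved $k$-box has a starved child. For $H-1\leq k\leq3H$, we may therefore define
\[
F(k)=\max\{N(Q):Q\text{ is a starved }k\text{-box}\}.
\]
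By Lemma~\ref{lem:loud}, $F$ is non-increasing and takes values in $[0,m]$.

Fix $k$ with $2H<k\leq3H$ and a starved $k$-box $Q$ with $N(Q)=F(k)$. Let $z$ be the center of a hole in $Q$. For every user $y$ in its inner disc and every station $b$, the ratio $(1+|b-y|)/(1+|b-z|)$ lies in $[1/2,3/2]$. Hence $s_a(y)\leq s_a(z)+\alpha\log3$ for all streams $a$.

The users in the inner disc receive a total rate of at least $c_1r2^k$. Streams that are loud in $Q$ supply at most $m$ of it. By \eqref{eqn:ratelevel}, the other streams supply in each pattern at most
\[
\sum_{a\text{ not loud}}\log\bigl(1+3^\alpha e^{s_a(z)}\bigr)\leq Cm+\sum_{a\text{ not loud}}s_a(z)^+ .
\]
Here we bounded the $m$ strongest streams at $z$ one by one, and used $\sum_ae^{s_a(z)}<1$ for the rest. Let $\phi(\tau)\leq m$ be the mean number of streams that are not loud in $Q$ and have $s_a(z)>\tau\geq0$. We obtain
\begin{equation}\label{eqn:hole}
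c_1r2^k\leq Cm+\int_0^{\tau_k}\phi(\tau)\,d\tau .
\end{equation}

For $H\leq l<k$, let $P'$ be a starved child of the $l$-box containing $z$. Every stream counted by $\phi(\tau_l)$ is loud in $P'$, and so is every stream that is loud in $Q$. Thus
\[
\phi(\tau_l)\leq N(P')-N(Q)\leq F(l-1)-F(k).
\]
Split the integral in \eqref{eqn:hole} at $\tau_H,\dots,\tau_{k-1}$ and divide by $2^k$. Since $\phi$ is non-increasing,
\[
c_1r\leq Cm2^{H-k}+8\alpha\sum_{d=1}^{k-H}2^{-d}\bigl(F(k-d-1)-F(k)\bigr).
\]
Now sum over $k=2H+1,\dots,3H$. For fixed $d$, each increment $F(i-1)-F(i)$ occurs at most $d+1$ times, so the differences add up to at most $(d+1)m$. Therefore
\[
c_1rH\leq Cm+8\alpha m\sum_{d\geq1}(d+1)2^{-d},
\]
which proves the lemma.
\end{IEEEproof}

\subsection{Main Result: Energy above the Threshold}

\begin{theorem}\label{thm:conv}
There is a constant $C^*$ such that, if $2C^*m/\log\log n\leq r\leq1$, then w.h.p.
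\[
\log E_m(r)\geq n\exp\bigl(-e^{C^*m/r}\bigr)\geq ne^{-\sqrt{\log n}} .
\]
\end{theorem}
\begin{IEEEproof}
Take $H=\lceil C_1m/r\rceil$ with a large constant $C_1>\max\{C_0,H_0\}$, and put $C^*=5C_1$. Since $m/r\geq1$, we have $C_1\leq H\leq2C_1m/r$. The number of $3H$-boxes is
\[
Z=\frac{n}{(u\ell_{3H})^2}\geq\frac n4e^{-2\cdot8^H}\geq8n\exp\bigl(-e^{C^*m/r}\bigr).
\]
The assumption on $r$ gives $e^{C^*m/r}\leq\sqrt{\log n}$. Hence $Z\geq n^{1-o(1)}$, and $3H<K^*$ for large $n$.

By Lemma~\ref{lem:rare}, a $3H$-box fails to be rich with probability at most $H\ell_{3H}^2e^{-\ell_{2H}}\leq1/4$. Different boxes are independent, so w.h.p. at least half of them are rich. This event does not depend on the schedule. By Lemma~\ref{lem:scales}, no rich box is starved, and thus
\begin{equation}\label{eqn:lower}
\sum_{3H\text{-boxes }Q}Y(Q)\geq mZ/2 .
\end{equation}

To bound the same sum from above, apply \eqref{eqn:split} with $P=Q$ to all $k$-boxes, for $3H<k\leq K^*$. For $3H<k<K^*$, there are at most $Z/\ell_k$ such boxes. Writing $Q^*$ for the service area, the sum in \eqref{eqn:lower} is at most
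\[
Y(Q^*)+m(\tau_{K^*}+1)+mZ\sum_{k>3H}\frac{\tau_k+1}{\ell_k}.
\]
The last term is at most $mZ/4$ for large $C_1$, and $\tau_{K^*}\leq C\log n$. Let $E$ be the sum energy of the schedule. At most $m$ streams are loud in $Q^*$, and each has rate at most $\log(1+\sum_ap_a/\sigma^2)$. By Jensen's inequality, $Y(Q^*)\leq m\log(1+E/\sigma^2)$. Comparing with \eqref{eqn:lower},
\[
\log(1+E/\sigma^2)\geq Z/4-C\log n .
\]
Hence $\log E\geq Z/8$ for large $n$.
\end{IEEEproof}

\begin{remark}
The proof uses \eqref{eqn:sic} only at the intended user of each stream. Theorem~\ref{thm:conv} therefore holds even if any $m-1$ interfering streams are removed for free at each receiver. By Lemma~\ref{lem:basic}, the case $m=1$ also applies to load coupling with optimized user association.
\end{remark}

The three theorems give the following scaling laws.

\begin{corollary}\label{cor:law}
Fix an energy budget $\bar en$, where $\bar e>0$ is a constant. W.h.p., the largest common demand within this budget is $\Theta(1/\log n)$ under load coupling with nearest-station association, and
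\[
\Theta\Bigl(\min\Bigl\{1,\frac{m}{\log\log n}\Bigr\}\Bigr)
\]
over all schedules of depth $m$. The implied constants depend only on $\alpha,\lambda,\sigma^2,\bar e$. Moreover, for fixed $m$ and fixed $r>0$, we have $E_m(r)=e^{\Theta(n)}$ w.h.p.
\end{corollary}
\begin{IEEEproof}
The first law is Theorem~\ref{thm:lc}. The lower bound in the second law is Theorem~\ref{thm:ach}, with $c$ reduced so that $Cr\leq\bar e$. The upper bound follows from Theorem~\ref{thm:conv} if $2C^*m\leq\log\log n$, and from \eqref{eqn:trivial} otherwise. For fixed $m$ and $r$, Theorem~\ref{thm:conv} with demand $\min\{r,1\}$ gives $E_m(r)\geq e^{\Omega(n)}$. Serving the $J=O(n)$ users one at a time, each at rate $rJ$, takes energy $e^{O(n)}$.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}

We have determined, up to constant factors, the common demand that a Poisson cellular downlink can deliver to all of its users at bounded energy per cell and given decoding depth. Load coupling with nearest-station association supports order $1/\log n$. Coordination with interference treated as noise supports order $1/\log\log n$. A constant demand is possible with cancellation, and a depth of order $\log\log n$ is necessary and sufficient for it.

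The constants of the construction are far from practical, and the best ones are unknown. We have assumed distance-based gains and no power limit per station, and the converse does not cover joint transmission, relaying or structured codes. Shadowing, and the largest demand that the infinite network can carry at finite mean energy, remain to be studied.

\appendix

\begin{lemma}\label{lem:sum}
Let $X$ be a set of points at mutual distances of at least one, and let $d\geq0$. If every point of $X$ is at least $d$ away from $z$, then
\[
\sum_{b\in X}g(b,z)\leq C_\alpha(1+d)^{2-\alpha}.
\]
If every point of $X$ is also at least $d$ away from $z'$, then
\[
\sum_{b\in X}g(z',b)g(b,z)\leq C_\alpha(1+d)^{2-\alpha}g(z',z).
\]
\end{lemma}
\begin{IEEEproof}
By comparing areas, $O(1+i)$ points of $X$ have distance in $[i,i+1)$ from $z$. Summing over $i\geq\lfloor d\rfloor$ gives the first bound. One of $|z'-b|$ and $|b-z|$ is at least $|z'-z|/2$, so
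\[
g(z',b)g(b,z)\leq2^\alpha g(z',z)\bigl(g(z',b)+g(b,z)\bigr).
\]
The second bound now follows from the first.
\end{IEEEproof}

\begin{lemma}\label{lem:rare}
Let $L$ be sufficiently large and let $R^2=\log L/(8\pi)$. With probability at least $1-e^{-L}$, a given square of side at least $L$ in the service area contains both of the following.
\begin{enumerate}
\item A {\em hole}: a disc $B(z,2R)$ without stations, whose inner disc $B(z,R)$ has at least $\lambda R^2$ users.
\item Two stations at distance at most $6$, each of which is the nearest station of at least $\lambda R^2/100$ users.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The square contains $\lfloor L/(4R)\rfloor^2$ non-overlapping discs of radius $2R$. For large $L$, each is a hole with probability at least $\frac12e^{-4\pi R^2}=\frac12L^{-1/2}$.

For the second configuration, place the origin at the center of such a disc. Require one station in each of the two discs $B((\pm2,0),1)$, no other station in $B(0,2R)$, and at least $\lambda R^2/100$ users in each of the two discs $B((\pm R/2,0),R/10)$. For large $R$, each of these users is nearest to the station on its own side. This event has probability at least $\frac12\pi^2L^{-1/2}$.

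The discs are independent. Hence the probability that one of the two configurations is missing is at most
\[
2\exp\bigl(-\tfrac12L^{-1/2}\lfloor L/(4R)\rfloor^2\bigr)\leq e^{-L}
\]
for large $L$.
\end{IEEEproof}

\end{document}
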